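# Private Estimation without Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bie, Kamath, and Singhal showed that $d+1$ public samples make unbounded $d$-dimensional Gaussians learnable under pure differential privacy (DP). We show that these samples need not be public. It suffices that a few individuals receive $(\varepsilon,\delta)$-DP while everyone else keeps pure $\varepsilon$-DP, and we determine how few.

For Gaussians, the number is exactly $d+\tau$, for an explicit integer $\tau=O(1+\log(1/\delta)/\varepsilon)$. For learning mixtures of $k$ Gaussians to total variation error $\alpha$, with no assumption on separation, weights or range, it is $\widetilde\Theta\big(k(d+\log(1/\delta)/\varepsilon)/\alpha\big)$. Our algorithm for mixtures uses $\widetilde O(kd^2/\alpha^2+kd^2/(\alpha\varepsilon))$ purely private samples, a bound previously known only with public data. Its total sample size is optimal up to logarithmic factors even among algorithms that give only $(\varepsilon,\delta)$-DP to everyone, for which the best previous bound was superlinear in $k$. Both algorithms allow the two groups of individuals to have very different distributions.

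## 1 Introduction

A Gaussian with unrestricted parameters cannot be learned under pure differential privacy [DMNS06], however much data is available. There are two known ways around this. One weakens everyone's guarantee to approximate DP. The other, due to Bie, Kamath, and Singhal [BKS22], keeps pure DP for almost everyone and gives no protection to the remaining few, whose data is declared public.

Neither guarantee implies the other, and the known sample complexities also differ. Mixtures of $k$ Gaussians can be learned from a number of samples linear in $k$ if some of them are public [BBCKS23]. The best bound under approximate DP is quadratic in $k$ [AMN24]. This leads to the following question.

> *To obtain the benefits of public data, does anyone have to give up their privacy?*

We show that for Gaussians and their mixtures, no one does. We split the data into $m$ *relaxed* samples and $n$ *pure* samples. An algorithm is *two-tier $(\varepsilon,\delta)$-DP* if it is $(\varepsilon,\delta)$-DP in the relaxed samples and $\varepsilon$-DP in the pure samples. This is stronger than both guarantees above, and setting $\delta=1$ recovers the model of [BKS22].

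### 1.1 Results

Throughout, $\varepsilon,\delta\in(0,1]$, $\alpha,\beta\in(0,1/2)$, and covariance matrices are nonsingular. The parameter $\gamma\in[0,1)$ is a known bound on the distribution shift. Define

$$g(x)=\min\{e^\varepsilon x+\delta,\ 1-e^{-\varepsilon}(1-\delta-x),\ 1\}.$$

Let $\varphi(j)=0$ for $j\le 0$, and let $\varphi(j+1)=g(\varphi(j))$ for $j\ge0$. Let $\tau$ be the least $j$ with $\varphi(j)=1$. We have $\tau\le 2\ln(1/\delta)/\varepsilon+3$, and $\tau=1$ when $\delta=1$.

**Gaussians.** Our first result gives the best possible success probability for every number of relaxed samples.

**Theorem 1.1.**

1. *For every $m$, there is a two-tier $(\varepsilon,\delta)$-DP algorithm with*
$$n=\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}\Big)\cdot\mathrm{polylog}\Big(d,m,\frac1\alpha,\frac1\beta,\frac1\varepsilon,\frac1{1-\gamma}\Big)+O\Big(\frac{\log(1/\delta)}{\varepsilon}\Big)$$
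*and the following guarantee. Given $n$ pure samples from a Gaussian $G$ on $\mathbb R^d$, and $m$ relaxed samples from a Gaussian $\widetilde G$ with $\mathrm{d_{TV}}(G,\widetilde G)\le\gamma$, it learns $G$ to total variation error $\alpha$ with probability at least $\varphi(m-d)-\beta$.*
2. *For every finite $n$, every two-tier $(\varepsilon,\delta)$-DP algorithm has worst-case success probability at most $\varphi(m-d)$, even if $\widetilde G=G$.*

Thus the failure probability can be made arbitrarily small exactly when $m\ge d+\tau$. Protecting the $d+1$ public individuals of [BKS22] takes only $\tau-1$ more of them. With $\delta=1$, Part 2 shows that $d$ public samples do not suffice, even for constant error. This answers two questions of [BBCKS23].

**Mixtures of Gaussians.** Our main result covers arbitrary mixtures.

**Theorem 1.2.** *There is a two-tier $(\varepsilon,\delta)$-DP algorithm with*

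$$n=O\Big(\Big(\frac{kd^2}{\alpha^2}+\frac{kd^2}{\alpha\varepsilon}\Big)\log\frac{kd\tau}{\alpha\varepsilon(1-\gamma)}\,\log\frac1\beta\Big),\qquad m=O\Big(\frac k\alpha\Big(d\log\frac k\alpha+\tau\Big)\log\frac1\beta\Big)$$

*and the following guarantee. Let $P=\sum_{i=1}^k w_iG_i$ and $\widetilde P=\sum_{i=1}^k w_i\widetilde G_i$ be Gaussian mixtures on $\mathbb R^d$ with $\mathrm{d_{TV}}(G_i,\widetilde G_i)\le\gamma$ for all $i$. Given $n$ pure samples from $P$ and $m$ relaxed samples from $\widetilde P$, the algorithm learns $P$ to total variation error $\alpha$ with probability at least $1-\beta$.*

For constant $\beta$, the number of relaxed samples is optimal up to the factor $\log(k/\alpha)$.

**Theorem 1.3.** *Let $k\ge2$, $\alpha\le1/20$ and $\delta\le\varepsilon^2/100$. Suppose a two-tier $(\varepsilon,\delta)$-DP algorithm, with any finite $n$, learns every mixture of $k$ Gaussians to error $\alpha$ with probability at least $2/3$ when $\widetilde P=P$. Then*

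$$m\ge\frac{k-1}{50\alpha}\Big(d+\frac{\ln(1/\delta)}{2\varepsilon}\Big).$$

A two-tier algorithm is $(\varepsilon,\delta)$-DP on its whole input, so Theorem 1.2 also applies in the standard model.

**Corollary 1.4.** *Mixtures of $k$ Gaussians on $\mathbb R^d$ can be learned under $(\varepsilon,\delta)$-DP, with no public data, from*

$$\widetilde O\Big(\frac{kd^2}{\alpha^2}+\frac{kd^2}{\alpha\varepsilon}+\frac{k\log(1/\delta)}{\alpha\varepsilon}\Big)$$

*samples.*

This matches, up to logarithmic factors, the lower bound of Ashtiani, Majid, and Narayanan [AMN24], which holds for polynomially small $\delta$. Their upper bound, the best we know of, is $\widetilde O(kd^2+k^{1.5}d^{1.75}+k^2d)$ as a function of $k$ and $d$.

Our algorithm for mixtures is not computationally efficient. There is evidence that no polynomial-time algorithm exists for this problem, even without privacy [DKS17].

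### 1.2 Technical Overview

#### 1.2.1 Estimating Gaussians

In [BKS22], the public samples produce a coarse estimate and the private samples refine it. We reverse the roles. The pure samples propose an estimate, using an approximate DP learner with a tiny parameter $\delta'$. The relaxed samples only decide whether to release it.

A set of $d+1$ relaxed samples *certifies* an estimate if, after whitening by that estimate, it forms a bounded simplex whose volume is not too small. The release probability depends on how many relaxed samples must be deleted to destroy all certificates. This one bit is $(\varepsilon,\delta)$-DP.

For fixed relaxed samples, the certified estimates have affine-invariant volume $e^{\widetilde O(d^2)}$. With probability below $\delta$, we output a random element of a set containing them. This absorbs $\delta'$ and gives pure DP to the pure samples.

#### 1.2.2 Estimating Gaussian Mixtures

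For mixtures, the same argument would need $\delta'=e^{-\widetilde\Theta(kd^2)}$. Approximate DP learners require $\Omega(k\log(1/\delta')/(\alpha\varepsilon))$ samples, so the cost would be quadratic in $k$. Finding the components one at a time also loses a power of $k$, through composition. We instead locate all components with a single use of the exponential mechanism.

1. **A game on ellipsoids.** The mechanism selects a set $\theta$ of ellipsoids, each supported by a simplex of relaxed samples, and pays a fixed price for each. To score $\theta$, we let an opponent buy ellipsoids too. The opponent wins a pure sample by covering it with an ellipsoid much smaller than any member of $\theta$ that covers it. If the opponent's profit is small, then $\theta$ coarsely approximates all components except some of small total weight.
2. **An exchange argument.** Call an ellipsoid *shallow* if a much smaller one covers almost all of its pure samples. The opponent can answer a shallow ellipsoid with one purchase, so selecting it is never worth the price. The output therefore consists of ellipsoids that the pure samples fill out.
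3. **Protecting the relaxed samples.** Such an ellipsoid is, with high probability, robustly supported by the relaxed samples. So on typical inputs, the output distribution hardly changes when a few relaxed samples are replaced. We release only the probability mass common to all such replacements. This protects the relaxed samples on every input and preserves pure DP for the others.

Private hypothesis selection then turns the coarse approximations into an accurate mixture.

### 1.3 Related Work

Private estimation with public data was introduced in [BKS22]. Its algorithms for mixtures build on [KSSU19] and are efficient. They assume separated components and identical public and private distributions, and they give concentrated or approximate DP. Ben-David, Bie, Canonne, Kamath, and Singhal [BBCKS23] used sample compression [ABH+20] to learn arbitrary mixtures under pure DP with $\widetilde O(kd/\alpha)$ public samples. Theorem 1.2 has the same private sample complexity, up to logarithmic factors.

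Under approximate DP, unbounded Gaussians can be learned with nearly optimal sample complexity [AAK21, HKMN23]. The first polynomial bound for arbitrary mixtures is due to Afzali, Ashtiani, and Liaw [AAL24], and it was improved in [AMN24]. From [AMN24] we take the outline of coarse location followed by hypothesis selection, and the use of volume bounds for sets of covariance matrices. Afzali et al. [AAB+26] showed that every learnable class is learnable under approximate DP, with a polynomial overhead for classes such as ours.

Privacy guarantees that vary between individuals were studied in [JYC15, AGK16]. Several of our tools are also known:

- The sequence $\varphi$ is the optimal rule for private partition selection [DVGM22].
- Our release steps are in the spirit of propose-test-release [DL09] and the restricted exponential mechanism [BGSUZ21].
- Mixing in a uniform output to obtain pure DP on a bounded range is standard; see [LWMW25].
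- We use barycentric spanners [AK08] and the union bound for compression schemes [LW86].

## 2 Preliminaries

### 2.1 Notation

The relaxed samples are $\widetilde X=(\widetilde X_1,\dots,\widetilde X_m)$ and the pure samples are $X=(X_1,\dots,X_n)$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

Let $D=d+1$. We identify each $x\in\mathbb R^d$ with $(x,1)\in\mathbb R^D$, and write $\bar z=(z,1)$ for $z\sim\mathcal N(0,I_d)$. A *frame* is an invertible $D\times D$ matrix with last row $(0,\dots,0,1)$. For a frame $A$, let $G_A$ be the law of $A\bar z$. Every Gaussian has this form.

An *ellipsoid* is a set $E_M=\{v\in\mathbb R^D:\|Mv\|\le1\}$ with $M$ invertible. Its *size* is $|E_M|=1/|\det M|$.

### 2.2 Useful Inequalities

**Lemma 2.1.** *Let $A,A'$ be frames, and let $E=E_M$.*

- *(a) For every unit vector $u\in\mathbb R^D$ and $r>0$, $\Pr[|\langle u,\bar z\rangle|\le r]\le4r$.*
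- *(b) $1-D\|MA\|^2\le G_A(E)\le4/\|MA\|$.*
- *(c) $G_A(E)\le34|E|/|\det A|$.*
- *(d) If $\|A^{-1}A'-I\|\le r\le1/2$, then $\mathrm{d_{TV}}(G_A,G_{A'})\le r\sqrt d$.*
- *(e) If $\mathrm{d_{TV}}(G_A,G_{A'})\le\gamma$, then $\|A^{-1}A'\|\le\Gamma:=10/(1-\gamma)^3$.*

*Proof.* (a) Assume $r<1/4$ and write $u=(a,b)$, so that $\langle u,\bar z\rangle\sim\mathcal N(b,\|a\|^2)$. If $\|a\|\ge1/2$, the density is at most $1$. Otherwise $|b|>3/4$, so $[-r,r]$ is at distance at least $1/2$ from the mean. At that distance, a Gaussian density of any variance is at most $1$.

(b) The lower bound is Markov's inequality, since $\mathbb E\|\bar z\|^2=D$. For the upper bound, apply (a) to a top right singular vector of $MA$.

(c) Let $\omega_D$ be the volume of the unit ball in $\mathbb R^D$. The ellipsoid $A^{-1}E$ contains the cone joining the origin to its slice at height $1$. Hence that slice has $d$-dimensional volume at most $D\omega_D|E|/|\det A|$. We have $D\omega_D\le34$ for all $D$, and the density of $z$ is at most $1$.

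(d) After applying $A^{-1}$, we compare $\mathcal N(0,I)$ with $\mathcal N(b,SS^T)$, where $\|b\|\le r$ and the singular values $\sigma_i$ of $S$ are within $r$ of $1$. For $\sigma\ge1/2$ we have $\sigma^2-1-2\ln\sigma\le3(\sigma-1)^2$. So the KL divergence is at most $(1+3d)r^2/2\le2dr^2$. Now apply Pinsker's inequality.

(e) By [BKS22, Section 3.2.1], the parameters of the two Gaussians satisfy $\Sigma'\preceq\frac4{(1-\gamma)^4}\Sigma$ and $(\mu-\mu')(\mu-\mu')^T\preceq\frac{8\gamma}{1-\gamma}(\Sigma+\Sigma')$. Hence the block-diagonal part of $A^{-1}A'$ has norm at most $2/(1-\gamma)^2$, and the rest has norm at most $\sqrt{40/(1-\gamma)^5}$. ∎

We call a family of invertible $D\times D$ matrices *$\xi$-separated* if the sets $\{(I+\Delta)H:\|\Delta\|\le\xi\}$, for $H$ in the family, are pairwise disjoint. Multiplying the family on the right by an invertible matrix preserves this property.

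**Lemma 2.2 (Counting).** *Let $\xi\le1$. A $\xi$-separated family of matrices with $\|H\|\le R$ and $|\det H|\ge v$ has at most $(2R/\xi)^{D^2}v^{-D}$ members.*

*Proof.* Normalize Lebesgue measure on matrices so that the unit ball of the operator norm has measure $1$. Each of the disjoint sets has measure $\xi^{D^2}|\det H|^D$. All of them lie in the ball of radius $2R$. ∎

The next lemma follows from the relative deviation inequalities of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. We write $\#S$ for the number of samples in a set $S$.

**Lemma 2.3.** *Suppose a class of sets induces at most $\Pi$ subsets on any $2n$ points, and let $\kappa=4\ln(8\Pi/\beta)$. With probability at least $1-\beta$ over $n$ independent samples from $P$, every set $S$ in the class satisfies*

$$nP(S)/2-\kappa\le\#S\le2nP(S)+\kappa.$$

Membership in $E_M$ is a linear inequality in $M^TM$. So ellipsoids have VC dimension at most $D^2$, and they induce at most $(2n+1)^{D^2}$ subsets on $2n$ points.

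### 2.3 Privacy Preliminaries

Two datasets are *neighbours* if they differ in one entry. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbours $X,X'$ and all events $S$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Definition 2.4 (Two-Tier DP).** An algorithm $\mathcal M(\widetilde X,X)$ is *two-tier $(\varepsilon,\delta)$-DP* if $\mathcal M(\widetilde X,\cdot)$ is $\varepsilon$-DP for every $\widetilde X$, and $\mathcal M(\cdot,X)$ is $(\varepsilon,\delta)$-DP for every $X$.

**Lemma 2.5.** *The sequence $\varphi$ is nondecreasing, $\varphi(j)\le\delta e^{\varepsilon j}/\varepsilon$, and $\tau\le2\ln(1/\delta)/\varepsilon+3$. If $|j-j'|\le1$, then*

$$\varphi(j)\le e^\varepsilon\varphi(j')+\delta\qquad\text{and}\qquad1-\varphi(j)\le e^\varepsilon(1-\varphi(j'))+\delta.\tag{1}$$

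*Proof.* Monotonicity holds because $g(x)\ge x$ on $[0,1]$, and (1) then follows from the definition of $g$. Iterating $g(x)\le e^\varepsilon x+\delta$ gives the bound on $\varphi(j)$.

We have $\varphi(1)=\delta$. Each later step that does not reach $1$ either multiplies $\varphi$ by at least $e^\varepsilon$, or multiplies $1-\varphi$ by at most $e^{-\varepsilon}$. There are at most $\ln(1/\delta)/\varepsilon$ steps of the first kind. A step of the second kind starts from $1-\varphi>\delta$, so there are at most $\ln(1/\delta)/\varepsilon+1$ of those. ∎

#### 2.3.1 Known Differentially Private Mechanisms

**Lemma 2.6 ([AAK21]).** *There is an $(\varepsilon,\delta)$-DP algorithm that, given*

$$\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}\Big)\cdot\mathrm{polylog}\Big(d,\frac1\alpha,\frac1\beta\Big)+O\Big(\frac{\log(1/(\beta\delta))}\varepsilon\Big)$$

*samples from any Gaussian on $\mathbb R^d$, outputs a Gaussian within total variation distance $\alpha$ of it with probability at least $1-\beta$.*

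**Lemma 2.7 (Hypothesis Selection [BKSW19, AAK21]).** *For every finite set $\mathcal Q$ of distributions, there is an $\varepsilon$-DP algorithm with the following guarantee. Given $O\big(\log(|\mathcal Q|/\beta)(\frac1{\alpha^2}+\frac1{\alpha\varepsilon})\big)$ samples from any distribution $P$, with probability at least $1-\beta$ it outputs $Q$ such that*

$$\mathrm{d_{TV}}(Q,P)\le3\min_{Q'\in\mathcal Q}\mathrm{d_{TV}}(Q',P)+\alpha.$$

## 3 Estimating Gaussians

### 3.1 The Algorithm

Part 1 of Theorem 1.1 is trivial for $m\le d$, so assume $m\ge D$. Set

$$\eta=\frac\beta4,\qquad\xi=\frac\alpha{4D^2},\qquad R=80\Gamma\sqrt{\frac{mD}\eta},\qquad v=\frac{\eta^2}{(80\Gamma)^D(4m)^{2D}},$$

$$J=\frac2\delta\,m^D\Big(\frac R\xi\Big)^{dD}\Big(\frac2v\Big)^d,\qquad\delta'=\frac{\varepsilon\eta}J.$$

Let $V$ be a matrix whose columns are $D$ of the relaxed samples, in order of index. We say that $V$ *certifies* a frame $B$ if all entries of $BV$ lie in $[-R,R]$ and $|\det BV|\ge v$. Let $\mathrm{depth}(B)$ be the least number of relaxed samples whose deletion leaves no certificate for $B$.

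> **Algorithm 1: Two-Tier Gaussian Estimator**
>
> With probability $\eta$, take the side branch. Otherwise take the main branch. An output $B$ stands for the estimate $G_{B^{-1}}$.
>
> *Main branch.*
> 1. Run the algorithm of Lemma 2.6 on $X$, with error $\alpha/2$, failure probability $\eta$ and privacy $(\varepsilon,\delta')$. Let $\widehat A$ be a frame of its output, or $I$ if it returns no Gaussian.
> 2. Let $\Delta$ have last row zero, and other entries independent and uniform in $[-\xi,\xi]$. Set $B=(I+\Delta)\widehat A^{-1}$.
> 3. Output $B$ with probability $\varphi(\mathrm{depth}(B))$, and $\bot$ otherwise.
>
> *Side branch.*
> 1. With probability $1-\delta/2$, output $\bot$ and stop.
> 2. Form $V$ from a uniformly random set of $D$ relaxed samples. Let $H$ have last row all ones, and other entries independent and uniform in $[-R,R]$.
> 3. Output $B=HV^{-1}$, or $\bot$ if $H$ or $V$ is singular.

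*Proof of Theorem 1.1, Part 1.*

**Privacy of the relaxed samples.** In the main branch, $B$ does not depend on $\widetilde X$, and replacing one relaxed sample changes $\mathrm{depth}(B)$ by at most $1$. By (1), this branch is $(\varepsilon,\delta)$-DP. The side branch outputs $\bot$ with probability at least $1-\delta/2$, so it is $(0,\delta)$-DP. A fixed mixture of the two branches is therefore $(\varepsilon,\delta)$-DP.

**Privacy of the pure samples.** Fix $\widetilde X$. We take densities of frames with respect to Lebesgue measure on their first $d$ rows. Let $f$ be the output density of the side branch, and $r_X$ that of the main branch.

Since $\|\Delta\|\le\xi D\le1/(8D)$, we have $|\det(I+\Delta)|\le2$. So for every $\widehat A$, the density of the proposal at $B$ is at most

$$u(B):=(2\xi)^{-dD}(2/|\det B|)^d.$$

If $B$ has no certificate, then $r_X(B)=0$ for all $X$. If $V$ certifies $B$, then

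$$f(B)\ge\frac\delta2\,m^{-D}(2R)^{-dD}|\det V|^d\ge\frac{u(B)}J,$$

where we used $|\det V|\ge v/|\det B|$. In both cases, the privacy of Step 1 gives, for neighbours $X,X'$,

$$r_X(B)\le e^\varepsilon r_{X'}(B)+\delta'Jf(B)=e^\varepsilon r_{X'}(B)+\varepsilon\eta f(B).$$

The same inequality holds for the probabilities of $\bot$, because $f(\bot)\ge1/2\ge1/J$. Hence

$$\eta f+(1-\eta)r_X\le(1+\varepsilon)\eta f+(1-\eta)e^\varepsilon r_{X'}\le e^\varepsilon\big(\eta f+(1-\eta)r_{X'}\big).$$

**Accuracy.** Write $G=G_A$, $\widetilde G=G_{\widetilde A}$ and $\widetilde X_i=\widetilde A\bar z_i$. By Markov's inequality, all $\|\bar z_i\|$ are at most $\sqrt{mD/\eta}$, except with probability $\eta$.

Let $Z$ be a matrix whose columns are $D$ of the $\bar z_i$. Then $|\det Z|$ is the product of the distances from each column to the span of the earlier ones. Lemma 2.1(a) gives $\mathbb E|\langle u,\bar z\rangle|^{-1/2}\le4$ for every unit vector $u$, so $\mathbb E|\det Z|^{-1/2}\le4^D$. By Markov's inequality and a union bound, every such $Z$ has $|\det Z|\ge\eta^2(4m)^{-2D}$, except with probability $\eta$.

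Suppose both events hold, the main branch is taken, and Step 1 succeeds. This has probability at least $1-4\eta$. By Lemma 2.1(d), $\mathrm{d_{TV}}(G_{B^{-1}},G)\le\alpha<1/2$. Applying Lemma 2.1(e) to each factor, the matrix $B\widetilde A=(BA)(A^{-1}\widetilde A)$ and its inverse have norm at most $80\Gamma$. So every set of $D$ relaxed samples certifies $B$, and $\mathrm{depth}(B)=m-d$. The algorithm then outputs $B$ with probability $\varphi(m-d)$.

Finally, $\ln(1/\delta')=O\big(d^2\log\frac{md}{\alpha\beta(1-\gamma)}+\log\frac1{\varepsilon\delta}\big)$, and Lemma 2.6 gives the bound on $n$. ∎

We compute the depth by exhaustive search. If $m=D\tau$, one can instead split $\widetilde X$ into $\tau$ blocks and count the blocks that certify $B$. The same proof gives success probability $1-\beta$, and every step other than the call to Lemma 2.6 then takes polynomially many arithmetic operations.

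### 3.2 The Lower Bound

For $b\in[0,1]^d$ and $\sigma\in(0,1]$, let $Q_{b,\sigma}$ be the law of

$$\big(y,\ \langle b,(y,1)\rangle+\sigma\zeta\big),\qquad y\sim\mathcal N(0,I_{d-1}),\quad\zeta\sim\mathcal N(0,1).$$

This Gaussian has thickness $\sigma$ around a hyperplane. Any $d$ samples lie on some hyperplane, so they reveal almost nothing about a small $\sigma$.

**Lemma 3.1.** *For every integer $K\ge2$, there are $\sigma_1,\dots,\sigma_K$ with the following properties.*

1. *$\mathrm{d_{TV}}(Q_{b,\sigma_l},Q_{b',\sigma_{l'}})\ge1-1/K$ for all $b,b'$ and all $l\ne l'$.*
2. *Let $b$ and $l$ be independent and uniform, and let $t\ge0$. Suppose a two-tier $(\varepsilon,\delta)$-DP algorithm receives at most $d+t$ relaxed samples from $Q_{b,\sigma_l}$, and its other relaxed inputs are fixed. Its $n$ pure inputs may depend arbitrarily on $(b,l)$. Then it outputs $l$ with probability at most $g^{\circ t}(2e^{\varepsilon n}/K)$, where $g^{\circ t}$ is the $t$-fold iterate of $g$.*

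*As $K\to\infty$, the last bound tends to $\varphi(t)$.*

*Proof.* Consider $d$ samples from $Q_{b,\sigma}$, with $b$ uniform. The matrix $Y$ with rows $(y_j,1)$ is almost surely invertible. The vector of last coordinates of the samples is $Y(b+\sigma Y^{-1}\zeta)$, where now $\zeta=(\zeta_1,\dots,\zeta_d)$. Given $Y$ and $\zeta$, the law of $b+\sigma Y^{-1}\zeta$ tends to that of $b$ in total variation as $\sigma\to0$. By dominated convergence, the joint law of the $d$ samples tends in total variation to a limit $\nu$.

Choose all the $\sigma_l$ small enough that this law is within $1/K$ of $\nu$, and make their ratios large. Two univariate Gaussians with a sufficiently large ratio of variances are at distance at least $1-1/K$, whatever their means. Conditioning on $y$ gives Part 1.

For Part 2, first fix $l$ and all the inputs. Apply privacy to the event that the output is $l$, and to its complement. This shows that the probability $x$ of the event is at most $g(x')$, where $x'$ is its probability after one relaxed sample is replaced.

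Replace all but the first $d$ random relaxed samples by $0$, and then replace all pure samples by $0$. If $x''$ is the resulting probability, then $x\le g^{\circ t}(e^{\varepsilon n}x'')$. The modified input is within $1/K$ in total variation of an input independent of $l$, so $\mathbb Ex''\le2/K$. The function $g^{\circ t}$ is concave and nondecreasing, so Jensen's inequality gives the claim. ∎

*Proof of Theorem 1.1, Part 2.* Take $K$ with $1-1/K>2\alpha$. By Part 1 of Lemma 3.1, any estimate within $\alpha$ of $Q_{b,\sigma_l}$ determines $l$. Apply Part 2 with $t=\max\{m-d,0\}$, and let $K\to\infty$. ∎

## 4 Estimating Gaussian Mixtures

The main step is an algorithm that coarsely locates the components with constant probability. In Sections 4.1 to 4.5, $n$ and $m$ denote the sample sizes for one run of it. For a large absolute constant $C$, set

$$\ell=\ln\frac{kD\tau}{\alpha\varepsilon(1-\gamma)},\qquad n=\Big\lceil\frac{CkD^2\ell}{\alpha\varepsilon}\Big\rceil,\qquad m=\Big\lceil\frac{Ck}\alpha\Big(D\ln\frac k\alpha+\tau\Big)\Big\rceil,$$

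$$h=\frac{\alpha n}{480k},\qquad p=\frac h{4n},\qquad L=\frac{32\Gamma\sqrt D}p,\qquad\Lambda=(34n)^{D+1},\qquad N=(n+m)^D(8L^2D)^{D^2}\Lambda^D.$$

Here $h$ is the opponent's price for an ellipsoid, and $\Lambda$ specifies "much smaller". The factor $L$ allows for distribution shift, and $N$ will bound the number of available ellipsoids.

We have $\ln N=O(D^2(\ell+\ln C))$ and $\varepsilon h\ge CD^2\ell/480$. So for large $C$, the price $h$ exceeds any prescribed constant multiple of $D^2\ln n$, and

$$Ne^{-\varepsilon h/2}\le10^{-3}.\tag{2}$$

### 4.1 Protecting the Relaxed Samples

The following transformation applies to any algorithm that uses public data and has a countable range.

**Lemma 4.1 (Release).** *For each $(\widetilde X,X)$, let $\mu_{\widetilde X,X}$ be a distribution on a fixed countable set, and suppose that sampling from it is $\varepsilon$-DP in $X$. Let $\mu^{(j)}_{\widetilde X,X}(\theta)$ be the infimum of $\mu_{\widetilde X',X}(\theta)$ over all $\widetilde X'$ that differ from $\widetilde X$ in at most $j$ entries. Consider the algorithm that outputs each $\theta$ with probability*

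$$\frac12\sum_{j=0}^{\tau-1}\big(\varphi(j+1)-\varphi(j)\big)\,\mu^{(j)}_{\widetilde X,X}(\theta),$$

*and otherwise outputs $\bot$. This algorithm is two-tier $(\varepsilon,\delta)$-DP, and it outputs $\theta$ with probability at least $\frac12\mu^{(\tau-1)}_{\widetilde X,X}(\theta)$.*

*Proof.* The last claim holds because $\mu^{(j)}$ is nonincreasing in $j$ and the increments of $\varphi$ sum to $1$.

Change one pure sample. Infima and nonnegative combinations preserve multiplicative bounds, so the probability of each $\theta$ changes by a factor of at most $e^\varepsilon$. Let $x,x'\le1/2$ be the probabilities of not outputting $\bot$ on the two inputs. Since $x\ge e^{-\varepsilon}x'$ and $x'\le1-x'$,

$$1-x\le1-x'+(1-e^{-\varepsilon})x'\le e^\varepsilon(1-x').$$

This proves $\varepsilon$-DP in $X$.

Now let $\widetilde X,\widetilde X'$ be neighbours. The factor $\frac12$ amounts to post-processing, so we omit it. Let $S$ be a set of outputs not containing $\bot$, and put $f_j=\sum_{\theta\in S}\mu^{(j)}_{\widetilde X,X}(\theta)$. For $u\in[0,1]$, let $c(u)$ be the number of $j\in\{0,\dots,\tau-1\}$ with $f_j>u$. The sequence $f_j$ is nonincreasing, so the probability of $S$ is

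$$\int_0^1\varphi(c(u))\,du.$$

Define $f'_j$ and $c'(u)$ in the same way from $\widetilde X'$. We have $f_{j+1}\le f'_j$ and $f'_{j+1}\le f_j$, so $|c(u)-c'(u)|\le1$. Integrating (1) gives the privacy inequality for both $S$ and its complement. Every event has one of these two forms. ∎

### 4.2 Supported Ellipsoids

Fix a maximal $\frac14$-separated family of invertible matrices, independently of the data. It is countable. We call the corresponding ellipsoids *net ellipsoids*. By maximality, for every invertible $M$ there is a net ellipsoid $E_{M'}$ with

$$\tfrac35\|Mv\|\le\|M'v\|\le\tfrac53\|Mv\|\quad\text{for all }v.\tag{3}$$

**Definition 4.2.** An ellipsoid $F$ *undercuts* $E$ if $\Lambda|F|<|E|$. A dataset $S$ *supports* $E$ if some $D$ points of $S$ in the dilate $LE$ form a matrix $V$ with

$$(L\sqrt D)^D|\det V|\ge|E|/\Lambda.$$

Let $W(S)$ be the set of net ellipsoids that $S$ supports.

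**Lemma 4.3.**

1. *If $S$ has at most $n+m$ points, then $|W(S)|\le N$.*
2. *There is a rule assigning an ellipsoid $F(E,V)$ to each ellipsoid $E$ and each set $V$ of at most $D$ points, with the following property. If $S$ does not support $E$, then for some such $V\subseteq S$, the ellipsoid $F=F(E,V)$ contains $S\cap LE$, and $LF$ undercuts $E$.*

*Proof.* If $V$ shows that $S$ supports $E_M$, then $\|MV\|\le L\sqrt D$ and $|\det MV|\ge\Lambda^{-1}(L\sqrt D)^{-D}$. By Lemma 2.2, each $V$ accounts for at most $(8L^2D)^{D^2}\Lambda^D$ net ellipsoids. This proves Part 1.

For Part 2, if $V$ is a basis of $\mathbb R^D$, let $F(E,V)$ be the image under $V$ of the ball of radius $\sqrt D$. Otherwise, let $F(E,V)$ be an ellipsoid containing $LE\cap\mathrm{span}(V)$, chosen so thin that its dilate by $L$ undercuts $E$.

If $S\cap LE$ does not span $\mathbb R^D$, choose from it a basis $V$ of its span. If it does span, choose $D$ of its points that maximize $|\det V|$. By Cramer's rule, every point of $S\cap LE$ has coordinates in $[-1,1]$ in this basis, and so lies in $F$. Since $S$ does not support $E$, we have $|LF|=(L\sqrt D)^D|\det V|<|E|/\Lambda$. ∎

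### 4.3 The Locator

Let $\theta$ be a finite set of ellipsoids, and write $|\theta|$ for its cardinality. The points that an ellipsoid $F$ wins against $\theta$ are

$$U_\theta(F)=\{x\in F:\ F\text{ undercuts every }E\in\theta\text{ that contains }x\}.$$

From now on, $\#$ counts pure samples. The opponent's best profit is

$$s(\theta)=\max_{\mathcal F}\Big(\#\bigcup_{F\in\mathcal F}U_\theta(F)-h|\mathcal F|\Big),$$

where $\mathcal F$ ranges over all finite sets of ellipsoids, including the empty set. Define

$$\omega(\theta)=\exp\Big(-\frac\varepsilon2\big(s(\theta)+3h|\theta|\big)\Big),\qquad Z(W)=\sum_{\theta\subseteq W}\omega(\theta).$$

> **Algorithm 2: Two-Tier Locator**
>
> 1. Let $\mu_{\widetilde X,X}(\theta)=\omega(\theta)/Z(W(\widetilde X))$ for $\theta\subseteq W(\widetilde X)$, and let it be $0$ for all other finite sets of net ellipsoids.
> 2. Output a set $\theta$, or $\bot$, by applying Lemma 4.1 to $\mu$.

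Changing one pure sample changes $s(\theta)$ by at most $1$. So $\mu$ is an instance of the exponential mechanism [MT07], and it is $\varepsilon$-DP in $X$. By Lemma 4.1, Algorithm 2 is two-tier $(\varepsilon,\delta)$-DP.

Write $G_i=G_{A_i}$. We say that $\theta$ *locates* component $i$ if some $E_M\in\theta$ satisfies

$$\|MA_i\|\le208k\qquad\text{and}\qquad|\det MA_i|\ge\Lambda^{-2}.\tag{4}$$

**Theorem 4.4.** *Let $X\sim P^n$ and $\widetilde X\sim\widetilde P^m$ be independent, with $P,\widetilde P$ as in Theorem 1.2. With probability at least $0.4$, Algorithm 2 outputs a set of at most $13k$ ellipsoids that locates components of total weight at least $1-\alpha/8$.*

We begin the proof with the exchange argument, which holds for every dataset. Call $E$ *shallow* if $\#(E\setminus F)<h$ for some $F$ that undercuts $E$, and *deep* otherwise. Let $\mathcal D$ be the set of deep net ellipsoids. It depends only on $X$. By Part 2 of Lemma 4.3, $X$ supports every deep ellipsoid, so $|\mathcal D|\le N$.

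**Lemma 4.5 (Exchange).** *If $E\notin\theta$ is shallow, then $\omega(\theta\cup\{E\})\le e^{-\varepsilon h/2}\omega(\theta)$. Consequently, every relaxed dataset $\widetilde X'$ satisfies*

$$Z(W(\widetilde X'))\le1.01\,Z(\mathcal D).$$

*Proof.* Let $\theta'=\theta\cup\{E\}$. Let $F_0$ undercut $E$, with $\#(E\setminus F_0)<h$. Let $\mathcal F$ attain $s(\theta)$. We play $\mathcal F\cup\{F_0\}$ against $\theta'$.

Suppose $x\in U_\theta(F)\setminus U_{\theta'}(F)$ for some $F\in\mathcal F$. Then $x\in E$ and $|E|\le\Lambda|F|$. Every $E'\in\theta$ containing $x$ is undercut by $F$, so

$$|E'|>\Lambda|F|\ge|E|>\Lambda|F_0|.$$

Thus $F_0$ undercuts every member of $\theta'$ that contains $x$. If $x\in F_0$, it follows that $x\in U_{\theta'}(F_0)$.

The opponent therefore loses only points of $E\setminus F_0$, and buys at most one more ellipsoid. Hence $s(\theta')\ge s(\theta)-2h$. Adding $E$ raises the penalty by $3h$, which proves the first claim.

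Removing shallow ellipsoids one at a time now gives

$$Z(W)\le(1+e^{-\varepsilon h/2})^{|W|}Z(W\cap\mathcal D)$$

for every finite set $W$ of net ellipsoids. The second claim follows from Part 1 of Lemma 4.3 and (2). ∎

### 4.4 Deterministic Regularity Conditions

Apply (3) to $M=\frac3{5n}A_i^{-1}$. This gives a net ellipsoid $E_i$ lying between the images under $A_i$ of the balls of radii $n$ and $3n$. By Lemma 2.1(b) and (c),

$$|E_i|\le(3n)^D|\det A_i|,\qquad G_i(E_i)\ge1-\frac1n,\qquad G_i(F)\le\frac1n\ \text{ whenever }F\text{ undercuts }E_i.\tag{5}$$

Call component $i$ *heavy* if $w_i\ge4h/n$, and *light* otherwise. Let $\theta^*=\{E_i:i\text{ is heavy}\}$. For the analysis, we label each pure sample with its component, and regard $P$ as the law of a labelled sample.

**Condition 4.6.**

1. We have $nP(S)/2-h/2\le\#S\le2nP(S)+h/2$ for each of the following sets $S$:
   - $E\setminus F$, for any ellipsoids $E$ and $F$;
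   - the set of points with a light label;
   - the set of points of $U_{\theta^*}(F)$ with a heavy label, for any ellipsoid $F$.
2. We have $\#S\ge nP(S)/2-kh$ for every set $S=\bigcup_{i=1}^kU_\theta(E_i)$ with $|\theta|\le13k$.

**Lemma 4.7.** *Condition 4.6 holds with probability at least $0.99$.*

*Proof.* Fix $2n$ labelled points. An ellipsoid induces one of at most $(2n+1)^{D^2}$ subsets of them. Undercutting depends only on size. So the set of $E_i$ that an ellipsoid undercuts has at most $k+1$ possible values, and so does the set of $E_i$ that undercut it.

Since $k\le n$, the logarithm of the number of induced subsets is $O(D^2\ln n)$ for the sets in Part 1, and $O(kD^2\ln n)$ for those in Part 2. Apply Lemma 2.3 to both classes, and use our choice of $h$. ∎

### 4.5 Accuracy of the Locator

We compare Algorithm 2 with the distribution $\pi(\theta)=\omega(\theta)/Z(\mathcal D)$ on subsets of $\mathcal D$. This distribution does not depend on the relaxed samples. Call $\theta$ *good* if $s(\theta)+h|\theta|\le13kh$. The next three lemmas assume Condition 4.6.

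**Lemma 4.8.** *A set drawn from $\pi$ is good with probability at least $0.99$.*

*Proof.* Let $i$ be heavy, and let $F$ undercut $E_i$. By (5), $P(E_i\setminus F)\ge w_i(1-2/n)\ge3h/n$, so $\#(E_i\setminus F)\ge h$. Hence $\theta^*\subseteq\mathcal D$.

Next, let $F$ be any ellipsoid and let $i$ be heavy. Either $F$ undercuts $E_i$, or $U_{\theta^*}(F)$ is disjoint from $E_i$. In both cases, (5) gives $G_i(U_{\theta^*}(F))\le1/n$. So $F$ wins at most $2+h/2\le h$ samples with heavy labels, which is no more than its price.

Therefore $s(\theta^*)$ is at most the number of samples with light labels. The light components have total weight at most $4kh/n$, so $s(\theta^*)\le9kh$. It follows that

$$Z(\mathcal D)\ge\omega(\theta^*)\ge e^{-6\varepsilon kh}.$$

A set that is not good has $\omega(\theta)\le e^{-13\varepsilon kh/2}e^{-\varepsilon h|\theta|}$. By (2), the total probability of such sets is at most

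$$e^{-\varepsilon kh/2}(1+e^{-\varepsilon h})^N\le0.01.\qquad∎$$

**Lemma 4.9.** *A good set $\theta$ has at most $13k$ members, and it locates components of total weight at least $1-\alpha/8$.*

*Proof.* The first claim holds because $s(\theta)\ge0$.

Let $S=\bigcup_iU_\theta(E_i)$. The opponent may play $\{E_1,\dots,E_k\}$, so $\#S\le s(\theta)+kh\le14kh$. By Part 2 of Condition 4.6, $P(S)\le30kh/n=\alpha/16$.

Suppose some $E=E_M\in\theta$ satisfies $|E|\le\Lambda|E_i|$ and $G_i(E)\ge1/(52k)$. Then Lemma 2.1(b) gives $\|MA_i\|\le208k$, and (5) gives

$$|\det MA_i|=|\det A_i|/|E|\ge\Lambda^{-1}(3n)^{-D}\ge\Lambda^{-2}.$$

So component $i$ is located.

If $i$ is not located, then each $E\in\theta$ that $E_i$ does not undercut has $G_i(E)<1/(52k)$. Hence

$$G_i(S)\ge G_i(U_\theta(E_i))\ge1-\frac1n-\frac{13k}{52k}\ge\frac12.$$

The components that are not located therefore have total weight at most $2P(S)\le\alpha/8$. ∎

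The next lemma concerns one fixed ellipsoid. It needs no uniform convergence over ellipsoids, which is why $m$ can be linear in $d$.

**Lemma 4.10.** *Fix $X$ and $E\in\mathcal D$. With probability at least $1-1/(1300k)$ over $\widetilde X$, the relaxed samples support $E$ even after any $\tau-1$ of them are deleted.*

*Proof.* We first show that

$$\widetilde P(LE\setminus F)\ge p/4\quad\text{whenever }LF\text{ undercuts }E.\tag{6}$$

Since $E$ is deep, $\#(E\setminus LF)\ge h$, and Condition 4.6 gives $P(E\setminus LF)\ge p$. So the components with $G_i(E\setminus LF)\ge p/2$ have total weight at least $p/2$. Fix one of them, and write $\widetilde G_i=G_{\widetilde A_i}$, $E=E_M$ and $F=E_{M'}$. We apply Lemma 2.1(b) and (e) twice.

- Since $G_i(E)\ge p/2$, we have $\|MA_i\|\le8/p$, and so $\|M\widetilde A_i\|\le8\Gamma/p$. Hence $\widetilde G_i(LE)\ge1-D(8\Gamma/(pL))^2=15/16$.
- If $\widetilde G_i(F)\ge1/4$, then $\|M'\widetilde A_i\|\le16$, and so $\|M'A_i\|\le16\Gamma$. This gives $G_i(LF)\ge1-p^2/4$, which contradicts $G_i(E\setminus LF)\ge p/2$. Hence $\widetilde G_i(F)<1/4$.

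Thus $\widetilde G_i(LE\setminus F)\ge1/2$, which proves (6).

Now suppose that deleting at most $\tau-1$ relaxed samples leaves $E$ unsupported. By Part 2 of Lemma 4.3, there is a set $I$ of at most $D$ indices such that $F=F(E,\widetilde X_I)$ has two properties: $LF$ undercuts $E$, and fewer than $\tau$ relaxed samples lie in $LE\setminus F$.

Fix $I$, and condition on a value of $\widetilde X_I$ for which $LF$ undercuts $E$. At least $m/2$ samples remain. By (6), the expected number of them in $LE\setminus F$ is at least $pm/8\ge2\tau$. By the Chernoff bound, fewer than $\tau$ fall there with probability at most $e^{-pm/64}$.

Put $y=pm/D$. A union bound over $I$ shows that the failure probability is at most

$$(em/D)^De^{-pm/64}=\big(ey\,e^{-y/64}/p\big)^D.$$

We have $p=\alpha/(1920k)$ and $y\ge(C/1920)\ln(k/\alpha)$. So this is at most $1/(1300k)$ for large $C$. ∎

*Proof of Theorem 4.4.* Fix $X$ satisfying Condition 4.6, and fix a good set $\theta\subseteq\mathcal D$. By Lemma 4.10 and a union bound over the at most $13k$ members of $\theta$, the following holds with probability at least $0.99$ over $\widetilde X$: we have $\theta\subseteq W(\widetilde X')$ for every $\widetilde X'$ that differs from $\widetilde X$ in at most $\tau-1$ entries.

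On this event, Lemma 4.5 gives $\mu^{(\tau-1)}_{\widetilde X,X}(\theta)\ge\pi(\theta)/1.01$. By Lemma 4.1, the algorithm then outputs $\theta$ with probability at least $\pi(\theta)/2.02$.

Now sum over good sets $\theta\subseteq\mathcal D$, and apply Lemmas 4.7 and 4.8. The output is good with probability at least $0.99^3/2.02>0.4$. Lemma 4.9 completes the proof. ∎

### 4.6 Component Estimation

**Lemma 4.11.** *For every invertible $M$, there is a set of $e^{O(D^2\ell)}$ Gaussians that contains an $(\alpha/16)$-approximation, in total variation, of every Gaussian whose frame satisfies (4).*

*Proof.* Let $\xi=\alpha/(48\sqrt d)$. Among the matrices $(MA)^T$, where $A$ is a frame satisfying (4), choose a maximal $\xi$-separated family. By Lemma 2.2, it has at most $(416k/\xi)^{D^2}\Lambda^{2D}=e^{O(D^2\ell)}$ members.

By maximality, for each such $A$ there is a chosen $A'$ with $A(I+\Delta)=A'(I+\Delta')$, where $\|\Delta\|,\|\Delta'\|\le\xi$. Then $\|A^{-1}A'-I\|\le3\xi$, and Lemma 2.1(d) applies. ∎

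> **Algorithm 3: Two-Tier Mixture Estimator**
>
> 1. Run Algorithm 2 on $T=\lceil2\ln(2/\beta)\rceil$ disjoint batches of relaxed and pure samples. Discard any output that is $\bot$ or has more than $13k$ members.
> 2. For each remaining $\theta$, collect $\mathcal N(0,I)$ and the Gaussians of Lemma 4.11 for all $E_M\in\theta$. Form all mixtures of $k$ of them, allowing repetition, whose weights are multiples of $1/\lceil16k/\alpha\rceil$.
> 3. Let $\mathcal Q$ consist of all these mixtures together with $\mathcal N(0,I)$. Run the algorithm of Lemma 2.7 on $\mathcal Q$ and fresh pure samples, with error $\alpha/4$ and failure probability $\beta/2$.

*Proof of Theorem 1.2.* Each sample is used in exactly one private subroutine, and the rest of the algorithm sees only the outputs of these subroutines. So Algorithm 3 is two-tier $(\varepsilon,\delta)$-DP.

With probability at least $1-0.6^T\ge1-\beta/2$, some run satisfies the conclusion of Theorem 4.4. For this run, modify $P$ in three steps:

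- Replace each located component by its approximation from Lemma 4.11. This costs at most $\alpha/16$.
- Replace every other component by $\mathcal N(0,I)$. This costs at most $\alpha/8$.
- Round the weights. This costs at most $\alpha/16$.

The result lies in $\mathcal Q$ and is within $\alpha/4$ of $P$. By Lemma 2.7, the output is within $\alpha$ of $P$, with total failure probability at most $\beta$.

Step 1 uses $Tm$ relaxed samples and $Tn$ pure samples. Since $\log|\mathcal Q|=O(kD^2\ell+\log T)$, Step 3 uses

$$O\Big(\big(kD^2\ell+\log(1/\beta)\big)\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\Big)$$

pure samples. These totals are within the stated bounds. ∎

Corollary 1.4 follows by taking $\gamma=0$, designating any of the samples as relaxed, and bounding $\tau$ by Lemma 2.5.

### 4.7 The Lower Bound

*Proof of Theorem 1.3.* Here $m$ and $n$ are the sample sizes of the given algorithm. Let $w=10\alpha/(k-1)$, and take $\sigma_1,\dots,\sigma_K$ from Lemma 3.1, with $K\ge3$. For $i=1,\dots,k-1$, draw $b_i$ and $l_i$ independently and uniformly. Let $Q_i$ be $Q_{b_i,\sigma_{l_i}}$ translated by $i\rho$ along the last axis, and set

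$$P=(1-10\alpha)\,\mathcal N(0,I)+w\sum_{i=1}^{k-1}Q_i.$$

As $\rho\to\infty$, the components concentrate on disjoint strips, uniformly in their parameters. So for large $\rho$, any two mixtures of this form satisfy

$$\mathrm{d_{TV}}(P,P')\ge w(1-1/K)\cdot|\{i:l_i\ne l'_i\}|-\alpha.$$

Given the output of the algorithm, choose a mixture $P'$ of this form within $\alpha$ of it, if one exists, and guess its indices $l'_i$. When the algorithm succeeds, $\mathrm{d_{TV}}(P,P')\le2\alpha$, so at most half of the guesses are wrong. Hence, for some $i$, the guess for $l_i$ is correct with probability at least $1/3$.

Let $t$ be the largest integer with $\varphi(t)\le1/10$. By Markov's inequality, more than $d+t$ relaxed samples come from $Q_i$ with probability at most $mw/(d+t+1)$. Condition on the labels of the relaxed samples, the parameters of the other components, and the relaxed samples from those components. If at most $d+t$ relaxed samples come from $Q_i$, then Part 2 of Lemma 3.1 applies. Letting $K\to\infty$, we obtain

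$$\frac13\le\frac{mw}{d+t+1}+\frac1{10},\qquad\text{and so}\qquad m\ge\frac{(k-1)(d+t+1)}{50\alpha}.$$

Finally, Lemma 2.5 gives $1/10<\varphi(t+1)\le\delta e^{\varepsilon(t+1)}/\varepsilon$. Since $\delta\le\varepsilon^2/100$, it follows that $t+1\ge\ln(1/\delta)/(2\varepsilon)$. ∎
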